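# BudVA: Optimal Adaptation of Step Sizes by Budgeting Observed Variation of Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizers such as Adam and MaxVA adjust their step sizes to the observed variance of the gradients, and MaxVA was designed to make this adjustment faster. We determine how fast it can be. We consider smooth nonconvex objectives and noise whose scale may change arbitrarily with the history of training, assuming only that its $L^p$ and $L^1$ norms are comparable. At target gradient norm $\varepsilon$, stretches of noise level $\sigma$ can be fully exploited once they last order $(1+\sigma/\varepsilon)^{p/(p-1)}\log T$ steps. We attain this with a new averaging rule that uses one gradient per step. If the stretches are shorter by a constant factor, every optimizer can fail on a one-dimensional quadratic, even when there are polynomially many of them. This gives minimax rates under changing noise, up to constants, and locates the threshold at which the known-variance rate becomes attainable.

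## 1 Introduction

The variance of stochastic gradients can change by orders of magnitude during training [4]. Adam [2] follows it with an exponential average, which can bias the updates enough to prevent convergence. AMSGrad [3] restores convergence by never forgetting a large second moment, so it cannot benefit when the noise later falls. Zhu et al. [1] proposed MaxVA as a compromise: it reacts at once to an abnormal gradient and relaxes slowly otherwise. Their theorem uses a uniform variance bound and growing batches, so it does not measure the speed of adaptation that motivates the method.

Zhang et al. [4] proved a benefit of adaptation for deterministic noise levels of bounded total variation. Their guarantee falls polynomially short of the known-variance rate when the levels have a large range. They asked whether some threshold prevents adaptive methods from reaching that rate, and what happens when the variance depends on the iterates.

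In this work, we answer both questions for smooth nonconvex problems under a scale-free moment condition. Suppose that $n$ of the $T$ steps have noise level at most $\sigma$, and that they come in stretches of length at least $\ell$. The other noise levels are arbitrary. With bounded kurtosis, smoothness $L$, initial gap $\Delta$ and $\log T\lesssim\ell\le n\lesssim T^{0.9}$, the best possible gradient norm has order

$$
\sqrt{\frac{L\Delta}{n}}+\Big(\frac{L\Delta\sigma^2}{n}\Big)^{1/4}+\sigma\Big(\frac{\log T}{\ell}\Big)^{3/4},
$$

capped at the trivial value $\sqrt{L\Delta}$. The first two terms are the rate of an optimizer that is told the noise levels. The third is the price of adaptation, and it does not decrease with $n$. We prove the corresponding result for every moment order $p>1$, including heavy tails.

The upper bound is attained by *Budgeted Variation Averaging* (BudVA). Like MaxVA, it chooses its averaging coefficient from the data, lowers the step size quickly and raises it slowly. The analysis determines how slowly.

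## 2 Preliminary and Definitions

Norms are Euclidean, $T\ge3$, and $\psi(x)=x/\max(1,\|x\|)$. At step $t$ the optimizer chooses $\theta_t$ and observes only $g_t=\nabla f(\theta_t)+\xi_t$. We write $\mathbb E_t$ for expectation given everything that precedes $g_t$, including any hidden state of the environment.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz and $f(\theta_1)-\inf f\le\Delta$. In particular, $\|\nabla f(\theta_1)\|^2\le2L\Delta$.

**Assumption 2.** For some $1<p<\infty$ and $\kappa\ge3$, at every step

$$
\mathbb E_t\xi_t=0,\qquad \sigma_t:=(\mathbb E_t\|\xi_t\|^p)^{1/p}\le\kappa\,\mathbb E_t\|\xi_t\|<\infty .
$$

The *noise levels* $\sigma_t$ are unknown and need not be uniformly bounded. They may depend on the iterates, and the noise need not be symmetric. For $p=4$, Assumption 2 amounts to bounded kurtosis. Without a condition of this kind, adaptation is impossible (Appendix B).

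We set

$$
q=\frac p{p-1},\qquad r=\max(2,q),\qquad N=\frac{L\Delta}{\varepsilon^2}.
$$

Positive constants $c,C$ depend only on $p$ and $\kappa$ and may change from line to line.

For integers $1\le\ell\le n\le T$, let $\mathcal C(\sigma,n,\ell)$ be the class of problems, in any dimension, that satisfy both assumptions and the following condition. Almost surely, $\{1,\dots,T\}$ contains disjoint intervals, each of length at least $\ell$ and of total length at least $n$, on which $\sigma_t\le\sigma$. We call them *quiet stretches*. The minimax risk is

$$
\mathcal R(\sigma,n,\ell)=\inf_{\text{optimizers}}\ \sup_{\mathcal C(\sigma,n,\ell)}\mathbb E\|\nabla f(\hat\theta)\|,
$$

where the infimum is over all randomized $T$-step methods with output $\hat\theta$.

## 3 Budgeting the Observed Variation

**Motivation.** A step size suited to a quiet stretch is dangerous when the stretch ends, so large gradients must be clipped. Clipping creates a bias that the optimizer cannot observe. Under Assumption 2, however, this bias is controlled by the clipped variation of consecutive gradients, which it can observe. We give each clipping threshold a budget, charge the observed variation to it, and refill it at the rate at which bias can be tolerated.

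**Budgeted Variation Averaging.** Let $M=M(p,\kappa)\ge2$ be the constant fixed in Appendix A. For $j=0,\dots,J=\lceil\log_2T\rceil$, define

$$
\delta_j=2^{-j}/M,\qquad \bar w_j=\delta_j^{\max(0,\,1-2/p)},\qquad \omega=1/(MT^3).
$$

Level $j$ clips at $\varepsilon/\delta_j$ and holds the budget $w_{t,j}$.

> **Algorithm 1: BudVA**
>
> **Input:** $\theta_1,T,L,\Delta,p,\kappa$ and $0<\varepsilon\le\sqrt{L\Delta}$. Set $m_0=g_0=0$ and $w_{1,j}=\omega$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $a_t=\sum_j\delta_jw_{t,j}$ and observe $g_t$.
> 2. $m_t=m_{t-1}+\varepsilon\sum_jw_{t,j}\,\psi\big(\delta_j(g_t-m_{t-1})/\varepsilon\big)$.
> 3. $\theta_{t+1}=\theta_t-(\varepsilon a_t/L)\,m_t/\|m_t\|$, where $0/0=0$.
> 4. $\pi_{t,j}=\min\big(1,\delta_j\|g_t-g_{t-1}\|/\varepsilon\big)^p$.
> 5. $w_{t+1,j}=\max\Big\{\omega,\ \dfrac{(1+\delta_j)\,w_{t,j}}{(1+\pi_{t,j})(1+a_t/\bar w_j)}\Big\}$.
> 6. If $\sum_{s\le t}a_s\ge N$, **halt** and return $\hat\theta=\theta_s$, drawing $s\le t$ with probability proportional to $a_s$.
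>
> If the method has not halted, return $\hat\theta=\theta_1$.

**Implementation Notes.** All summands in line 2 are parallel. Hence $m_t=\beta_tm_{t-1}+(1-\beta_t)g_t$ for a data-dependent scalar $\beta_t\in[0,1]$. In dimension $d$, a step takes $O(d+\log T)$ time and memory. Restarts remove the input $\varepsilon$ (Section 4.2).

**Effect of Budgeted Variation Averaging.** In line 5, the factor $1+\delta_j$ refills the budget and $1+\pi_{t,j}$ charges it. The factor $1+a_t/\bar w_j$ makes the levels compete, which bounds their combined variance without a logarithmic loss. An isolated spike of any size is charged at most a factor of four. By comparison, the time that Adam or MaxVA needs to forget a spike grows without bound with its size.

**Convergence Analysis.** For an interval $I$ of steps, put

$$
z_I=1+\frac1\varepsilon\Big(\frac1{|I|}\sum_{t\in I}\sigma_t^p\Big)^{1/p}.
$$

Call $I$ *long* if $|I|\ge C_*z_I^q\log T$, where $C_*=C_*(p,\kappa)$ is sufficiently large.

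**Theorem 1.** *Under Assumptions 1 and 2, BudVA has the following properties.*

*(a) $\mathbb E\big[\|\nabla f(\hat\theta)\|\,\mathbf 1\{\text{it halts}\}\big]\le C\varepsilon$.*

*(b) With probability at least $1-T^{-2}$, every long interval $I$ of executed steps satisfies*

$$
\sum_{t\in I}a_t\ge c\,|I|\,z_I^{-r}.
$$

*On this event the method halts by the time that disjoint long intervals with $\sum_I|I|z_I^{-r}\ge N/c$ have elapsed.*

The proof is in Appendix A. Part (a) places no condition on the noise levels. In part (b), the intervals may be chosen in hindsight and may have different levels. For $p\ge2$, a step in a long interval of level $\sigma\ge\varepsilon$ receives, on average, at least the inverse-variance weight $c\varepsilon^2/\sigma^2$.

## 4 Limits of Adaptation on Synthetic Problems

### 4.1 Delay in a Noisy Quadratic Model

Under Assumption 2, a constant noise level can be estimated within a constant factor from $O(\log T)$ gradients. One might therefore expect stretches of logarithmic length to suffice. In fact the polynomial length in Theorem 1 is necessary.

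**Theorem 2.** *Let $\varepsilon\le c\sqrt{L\Delta}$. If*

$$
\ell\le c\,(1+\sigma/\varepsilon)^q\log\frac{T}{64n},
$$

*then $\mathcal R(\sigma,n,\ell)\ge\varepsilon$. The hard problems are one-dimensional quadratics with independent additive noise and deterministic levels $\sigma_t$. The result also holds if each step provides $b$ conditionally i.i.d. gradients, with $c$ depending also on $b$.*

A very noisy step can return a moderate value with constant probability. Such a value cannot be told apart from the tail of a quiet step, and that tail may determine the sign of the gradient. Appendix B builds two problems with opposite gradients at $\theta_1$ and almost identical observations from this idea.

### 4.2 The Minimax Rate

We also need the usual lower bound on the number of useful gradients. It follows the approach of [8, 9], and for $p\le2$ its rate is that of [6, 7, 8]. Appendix C gives a proof covering Assumption 2, every $p$, and all randomized methods.

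**Proposition 1.** *If $\varepsilon\le c\sqrt{L\Delta}$ and $n\le cN(1+\sigma/\varepsilon)^r$, then $\mathcal R(\sigma,n,\ell)\ge\varepsilon$.*

*Restarted BudVA* runs Algorithm 1 from $\theta_1$ with $\varepsilon_k=2^{-k}\sqrt{L\Delta/\log T}$ for $k=0,1,\dots$, starting each stage when the previous one halts. After $T$ steps in total it returns the output of the last stage that halted, or $\theta_1$ if none did.

**Theorem 3.** *Let $C\log T\le\ell\le n\le T$, and define*

$$
\varepsilon_*=\sqrt{\frac{L\Delta}n}+\Big(\frac{L\Delta\sigma^r}n\Big)^{\frac1{r+2}}+\sigma\Big(\frac{\log T}\ell\Big)^{1-\frac1p}.
$$

*Then $\mathcal R(\sigma,n,\ell)\le C\min(\sqrt{L\Delta},\varepsilon_*)$. If $n\le T^{0.9}/64$, then also $\mathcal R(\sigma,n,\ell)\ge c\min(\sqrt{L\Delta},\varepsilon_*)$.*

*Whenever $\varepsilon_*\le c\sqrt{L\Delta/\log T}$, restarted BudVA attains the upper bound without knowing $\sigma$, $n$ or $\ell$.*

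The proof is in Appendix D. For all $n\le T/128$, the same proof gives bounds that match within a factor $C(\log T)^{1/q}$.

An optimizer that is told $\sigma_t$ can skip the noisy steps and attain the first two terms [5, 7]. For example, take $p=4$ and $L=\Delta=\sigma=1$. In the range of the lower bound, the known-variance rate $n^{-1/4}$ is attainable exactly when $\ell\gtrsim n^{1/3}\log T$. A single gradient estimate of that accuracy needs order $n^{1/2}$ samples, so BudVA makes full use of stretches far too short to supply even one.

## 5 Related Work

The closest work is [4], which analyzes a variant of RMSProp. It assumes an absolute fourth-moment bound, which does not imply our Assumption 2. It also assumes deterministic levels with a known upper bound and bounded total variation, none of which we need. Condat and Richtárik [17] design step sizes for a variance profile known in advance. Hao et al. [15] track the noise through gradient differences and obtain rates in terms of upper bounds on the noise. Kim [16] shows that Adam's second-moment memory can slow it down, whereas Theorem 2 applies to every method. Mean estimation with unknown unequal variances has been studied for Gaussian samples [18], where symmetry rules out the bias behind Theorem 2.

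Several ingredients are borrowed. The data-dependent coefficient and the asymmetric response come from MaxVA [1]. Lines 2 and 3 combine centered clipping [11] with normalized momentum [10]. The logarithm of a budget resembles a CUSUM statistic [12], and the floor $\omega$ plays the role of fixed share [13]. Aggregation over clipping thresholds appears in [14]. Lemma 2(i) is a small-ball argument [21], and bounded kurtosis was used for scale-free bandits in [22]. Theorem 2 builds on the two-point argument for contamination models [20]. Here no gradient is corrupted, and the contamination is produced by unbiased noise.

## 6 Conclusion

The delay with which step sizes can adapt to changing noise has order $(1+\sigma/\varepsilon)^{p/(p-1)}\log T$. This supports the principle behind MaxVA, reacting quickly and relaxing slowly, and gives the relaxation time as a function of the noise level and the target accuracy.

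The results are theoretical, and the constants are not optimized. BudVA needs $L,\Delta,p,\kappa$ and uses a single step size for all coordinates. A coordinate-wise version and the sharp dependence on the batch size $b$ remain open.

## References

1. Zhu, C., Cheng, Y., Gan, Z., Huang, F., Liu, J., Goldstein, T.: MaxVA: Fast adaptation of step sizes by maximizing observed variance of gradients. arXiv:2006.11918
2. Kingma, D., Ba, J.: Adam: A method for stochastic optimization. ICLR (2015)
3. Reddi, S., Kale, S., Kumar, S.: On the convergence of Adam and beyond. ICLR (2018)
4. Zhang, J., Lin, H., Das, S., Sra, S., Jadbabaie, A.: Stochastic optimization with non-stationary noise. arXiv:2006.04429. Later version: Beyond worst-case analysis in stochastic approximation. ICML (2022)
5. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. (2013)
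6. Zhang, J., et al.: Why are adaptive methods good for attention models? NeurIPS (2020)
7. Liu, Z., Zhou, Z.: Nonconvex stochastic optimization under heavy-tailed noises. arXiv:2412.19529
8. Arjevani, Y., et al.: Lower bounds for non-convex stochastic optimization. Math. Program. (2023). arXiv:1912.02365
9. Carmon, Y., Duchi, J., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. (2020)
10. Cutkosky, A., Mehta, H.: Momentum improves normalized SGD. ICML (2020)
11. Karimireddy, S.P., He, L., Jaggi, M.: Learning from history for Byzantine robust optimization. ICML (2021)
12. Page, E.S.: Continuous inspection schemes. Biometrika (1954)
13. Herbster, M., Warmuth, M.: Tracking the best expert. Mach. Learn. (1998)
14. Liautaud, P., Gaillard, P., Wintenberger, O.: High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747
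15. Hao, J., Gong, X., Xu, J., Wang, Z., Liu, M.: Noise-adaptive layerwise learning rates. arXiv:2510.14009
16. Kim, J.: Second-moment memory in coordinatewise Adam. arXiv:2608.15824
17. Condat, L., Richtárik, P.: Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428
18. Compton, S., Valiant, G.: Near-optimal mean estimation with unknown, heteroskedastic variances. STOC (2024)
19. Bahadur, R., Savage, L.: The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. (1956)
20. Chen, M., Gao, C., Ren, Z.: Robust covariance and scatter matrix estimation under Huber's contamination model. Ann. Statist. (2018)
21. Mendelson, S.: Learning without concentration. J. ACM (2015)
22. Lattimore, T.: A scale free algorithm for stochastic bandits with bounded kurtosis. NeurIPS (2017)

# Appendix

## A Convergence Proof

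Rescale $f$ and $\theta$ so that $\varepsilon=L=1$. Then $\Delta=N\ge1$. Define

$$
S_t=\sum_jw_{t,j},\qquad P_t=\sum_jw_{t,j}\pi_{t,j},\qquad \nu=(J+1)\omega\le T^{-2}.
$$

We use three lemmas, which are proved at the end of this appendix.

**Proof of Theorem 1(a).** Let

$$
e_t=m_{t-1}-\nabla f(\theta_t),\qquad h_t=\sqrt{1+\|e_t\|^2},\qquad X_t=\sum_jw_{t,j}\psi(\delta_j(\xi_t-e_t)),
$$

$$
B_t=\sum_jw_{t,j}\min(1,\delta_j\sigma_t)^p,\qquad \Gamma_t=\sum_jw_{t,j}\min(1,\delta_j\|e_t\|).
$$

Here $B_t$ measures the clipping bias, and $\Gamma_t$ measures the pull of the average toward the true gradient. We drop the subscript $t$. Until $M$ is chosen, no constant depends on it.

By smoothness, $e_{t+1}=e+X+d$ with $\|d\|\le a$. Lemma 1 gives $\|X\|\le2$ and $a\le1$, so $|h_{t+1}-h|\le3$ and $h/4\le h_{t+1}\le4h$. Since $\delta_j\le1/M$,

$$
a\min(M,\|e\|)\le\Gamma\le a\|e\|. \tag{1}
$$

Apply Lemma 2 conditionally to $\delta_j\xi_t$, with $x=\delta_j(g_{t-1}-\nabla f(\theta_t))$ in (i) and $x=\delta_je$ in (ii). This gives

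$$
\mathbb E_tP\ge c_0B,\qquad \mathbb E_t\langle e,X\rangle\le\|e\|(CB-\Gamma/4). \tag{2}
$$

Also $\|X\|\le\sum_jw_j\min(1,\delta_j\|\xi\|)+\Gamma$ and $\Gamma^2\le2\Gamma$. Lemma 3 and (1) therefore give

$$
\mathbb E_t\|X\|^2\le C(a+B+\Gamma)\le C(ah+B). \tag{3}
$$

We bound three increments. First, (2) and (3) yield

$$
\tfrac12\mathbb E_t\|e_{t+1}\|^2-\tfrac12\|e\|^2\le-\tfrac14\|e\|\Gamma+C(a+B)h. \tag{4}
$$

Second, the Hessian of $x\mapsto\sqrt{1+\|x\|^2}$ is at most the identity, so

$$
\mathbb E_th_{t+1}\le h+\mathbb E_t\langle e,X\rangle/h+\tfrac12\mathbb E_t\|X\|^2+a\le h+C(ah+B).
$$

By Lemma 1, $S_{t+1}h_{t+1}\le Sh_{t+1}+4(a+\nu)h-Ph/8$. Hence

$$
\mathbb E_t[S_{t+1}h_{t+1}]-Sh\le-\tfrac{c_0}8Bh+C(a+\nu)h+CB. \tag{5}
$$

Third, Lemma 1 and (2) give

$$
\mathbb E_tS_{t+1}-S\le-\tfrac{c_0}2B+a+\nu. \tag{6}
$$

Let $\Phi_t=\frac12\|e_t\|^2+K_1S_th_t+K_2S_t$. Choose $K_1$ so that (5) cancels the term $CBh$ in (4). Then choose $K_2$ so that (6) cancels the remaining multiple of $B$. We obtain

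$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le-\tfrac14\|e\|\Gamma+C_1(a+\nu)h,
$$

where $C_1$ does not depend on $M$.

Now fix $M=4(C_1+2)$. If $\|e\|\ge M$, then (1) gives $\|e\|\Gamma/4\ge(C_1+2)a\|e\|$. Otherwise $h\le1+M$. In both cases,

$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le-2a\|e\|+Ca+C\nu h. \tag{7}
$$

For any vectors $y,m$ we have $\langle y,m/\|m\|\rangle\ge\|y\|-2\|m-y\|$. Since $m_t-\nabla f(\theta_t)=e+X$, smoothness gives

$$
f(\theta_{t+1})\le f(\theta_t)-a\|\nabla f(\theta_t)\|+2a\|e\|+5a. \tag{8}
$$

Add (7) and (8), sum over the executed steps, and take expectations. This is valid because the execution of step $t$ is decided before $g_t$ is drawn. We have $\sum_ta_t\le N+1$. Since $\|e_1\|^2\le2N$, we have $\Phi_1\le CN$. Since $h_t\le h_1+3T$, we have $\nu\sum_th_t\le h_1+3\le CN$. Therefore

$$
\mathbb E\sum_ta_t\|\nabla f(\theta_t)\|\le CN.
$$

When the method halts, $\sum_ta_t\ge N$. Dividing by $N$ proves (a). ∎

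**Proof of Theorem 1(b).** For the analysis, continue the run to time $T$, with zero noise after halting. Let $y_{t,j}=\min(1,\delta_j\|\xi_t\|)^p\in[0,1]$. Then

$$
\mathbb E_t\exp(y_{t,j})\le1+2\mathbb E_ty_{t,j}\le\exp(2\delta_j^p\sigma_t^p).
$$

Apply Markov's inequality to the resulting supermartingales, and take a union bound over at most $T^3$ pairs $(I,j)$. With probability at least $1-T^{-2}$,

$$
\sum_{t\in I}y_{t,j}\le2\delta_j^p\sum_{t\in I}\sigma_t^p+5\log T\qquad\text{for all }I,j.
$$

For $t\ge2$ we have $\|g_t-g_{t-1}\|\le\|\xi_t\|+\|\xi_{t-1}\|+1$, so $\pi_{t,j}\le3^p(y_{t,j}+y_{t-1,j}+\delta_j^p)$. At the first step of $I$ we use $\pi_{t,j}\le1$ instead. Thus

$$
\sum_{t\in I}\pi_{t,j}\le C_2\big(\delta_j^pz_I^p|I|+\log T\big). \tag{9}
$$

Let $I$ be long, and take the smallest $j$ with $C_2\delta_j^{p-1}z_I^p\le1/4$. For large $C_*$ such a $j\le J$ exists, because $\delta_J\le1/|I|\le z_I^{-q}/C_*$. Minimality, or $\delta_0=1/M$ when $j=0$, gives $\delta_j\ge cz_I^{-q}$.

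Line 5 implies

$$
\log w_{t+1,j}-\log w_{t,j}\ge\delta_j/2-\pi_{t,j}-a_t/\bar w_j .
$$

Sum over $I$, and use $\omega\le w_{t,j}\le1$ and (9). For large $C_*$,

$$
\frac1{\bar w_j}\sum_{t\in I}a_t\ge\frac{\delta_j|I|}4-C\log T\ge\frac{\delta_j|I|}8 .
$$

Finally, $\bar w_j\delta_j=\delta_j^{r/q}\ge cz_I^{-r}$. ∎

**Lemma 1.** *We have $\omega\le w_{t,j}\le\bar w_j$, $S_t\le2$, $a_t\le1$, and $S_{t+1}\le S_t+a_t+\nu-P_t/2$.*

*Proof.* Note that $\omega\le\delta_J\le\bar w_j\le1$. Since $a_t\ge\delta_jw_{t,j}$, the fraction in line 5 is at most $(1+\delta_j)w/(1+\delta_jw/\bar w_j)$ at $w=w_{t,j}$. This function of $w$ is increasing and fixes $\bar w_j$, so the first claim follows by induction.

Next, $S_{t+1}\le(S_t+a_t)/(1+a_t)+\nu\le\max(S_t,1)+\nu$, and $S_1=\nu$. Hence $S_t\le2$ and $a_t\le2/M\le1$. The last claim follows from $(1+\delta)/(1+\pi)\le1+\delta-\pi/2$ for $\pi\in[0,1]$. ∎

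**Lemma 2.** *Let $\mathbb E\xi=0$, $\sigma=(\mathbb E\|\xi\|^p)^{1/p}\le\kappa\mathbb E\|\xi\|<\infty$ and $\rho=\min(1,\sigma)^p$. For every vector $x$:*

*(i) $\mathbb E\min(1,\|\xi-x\|)^p\ge c_0\rho$, where $c_0=(6\kappa)^{-q}(4\kappa)^{-p}$.*

*(ii) $\mathbb E\langle x,\psi(\xi-x)\rangle\le\|x\|\big(2\cdot4^p\rho-\frac14\min(1,\|x\|)\big)$.*

*Proof.* (i) Assume $\sigma>0$ and let $U=\|\xi-x\|$. Jensen's inequality gives $\mathbb EU\ge\|x\|$, and the triangle inequality gives $\mathbb EU\ge\mathbb E\|\xi\|-\|x\|$. Thus $\mathbb EU\ge\sigma/(2\kappa)$ and $(\mathbb EU^p)^{1/p}\le\sigma+\|x\|\le3\kappa\mathbb EU$. By Hölder's inequality,

$$
\mathbb EU/2\le3\kappa\,\mathbb EU\cdot\Pr(U\ge\mathbb EU/2)^{1/q}.
$$

So $U\ge\sigma/(4\kappa)$ with probability at least $(6\kappa)^{-q}$, which proves (i).

(ii) If $\sigma\ge1$, use $\|\psi\|\le1$. Now let $\sigma<1$. If $\|x\|\le1/2$, then

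$$
\|\psi(\xi-x)-(\xi-x)\|\le(\|\xi\|-1/2)_+\le2^{p-1}\|\xi\|^p,
$$

so the expectation is at most $-\|x\|^2+2^{p-1}\rho\|x\|$. If $\|x\|>1/2$, then on the event $\|\xi\|\le1/4$,

$$
\Big\langle\frac x{\|x\|},\psi(\xi-x)\Big\rangle\le-\frac{\|x\|-1/4}{\max(1,\|x\|+1/4)}\le-\frac14 .
$$

The complementary event has probability at most $4^p\rho$, and there the left side is at most 1. ∎

**Lemma 3.** *Let $0\le w_j\le\bar w_j$, $\sum_jw_j\le2$, $x\ge0$ and $u_j=\min(1,\delta_jx)$. Then $(\sum_jw_ju_j)^2\le C\sum_jw_j(\delta_j+u_j^p)$, with $C$ depending only on $p$.*

*Proof.* For $p\le2$, Cauchy–Schwarz bounds the left side by $2\sum_jw_ju_j^2\le2\sum_jw_ju_j^p$.

For $p>2$, by Cauchy–Schwarz it suffices to bound

$$
\sum_j\frac{w_ju_j^2}{\delta_j+u_j^p}\le\sum_j\frac{s_j^2}{1+s_j^p}\le\sum_j\min(s_j^2,s_j^{2-p}),\qquad s_j=u_j\delta_j^{-1/p},
$$

where we may assume $x>0$. Each $s_j$ equals $\delta_j^{-1/p}$ or $\delta_j^{1/q}x$. Both sequences are geometric with a ratio depending only on $p$. Along each of them, the sum of $\min(s^2,s^{2-p})$ is at most a constant. ∎

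## B Proof of the Delay Bound

**Proof of Theorem 2.** Let $\mu=4\varepsilon$ and $\theta_1=0$. For $v=\pm1$, let $f_v(\theta)=L\theta^2/2+v\mu\theta$. Its initial gap is $\mu^2/(2L)\le\Delta$. The oracle returns $L\theta_t+Z_t$, where $Z_t$ has mean $v\mu$.

Set $\gamma=(4\mu/\sigma)^q$ if $\sigma>32\mu$, and $\gamma=1$ otherwise. In both cases $\gamma\le C(1+\sigma/\varepsilon)^{-q}$. Let $\tau=\mu/\gamma$. We use two laws for $Z_t$.

*Quiet law.* With probability $\gamma$, $Z=v\tau$. Otherwise $Z$ is uniform on $\{\pm\sigma/4\}$. The mean is $v\mu$, and if $\gamma=1$ there is no noise. If $\gamma<1$, then $\gamma\le1/8$, and $\xi=Z-v\mu$ satisfies

$$
(\mathbb E|\xi|^p)^{1/p}\le\sigma/4+\tau\gamma^{1/p}+\mu\le17\sigma/32,\qquad \mathbb E|\xi|\ge7\sigma/32 .
$$

So Assumption 2 holds, with level at most $\sigma$.

*Loud law.* With probability $1/2$, $Z=-v\tau$. With probabilities $(1\pm v\eta)/4$, $Z=\pm\Lambda$, where $\eta=(\tau+2\mu)/\Lambda$. The mean is again $v\mu$. As $\Lambda\to\infty$, the ratio of the $L^p$ and $L^1$ norms of the noise tends to $2^{1/q}<2$. So Assumption 2 holds for large $\Lambda$.

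Before the run, declare each step loud independently with probability $2\gamma/(1+2\gamma)$. Averaged over this pattern, the $Z_t$ are i.i.d. The quiet atom at $v\tau$ and the loud atom at $-v\tau$ both have mass $\gamma/(1+2\gamma)$. Hence the laws for $v=1$ and $v=-1$ differ only at $\pm\Lambda$. The two sequences have total variation distance at most $T\eta$, which is at most $1/4$ for large $\Lambda$.

Every $\theta$ satisfies $\max_v|f_v'(\theta)|\ge\mu$. So for any optimizer there is a $v$ with $\Pr(|f_v'(\hat\theta)|\ge\mu)\ge3/8$.

Now take $\lfloor T/\ell\rfloor$ disjoint blocks of $\ell$ consecutive steps. By the hypothesis on $\ell$, each is entirely quiet with probability

$$
(1+2\gamma)^{-\ell}\ge e^{-2\gamma\ell}\ge64n/T.
$$

The number of such blocks is binomial with mean at least $32n/\ell\ge32$. By Chebyshev's inequality, it is at least $n/\ell$ with probability at least $7/8$.

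Consequently some fixed pattern gives a problem in $\mathcal C(\sigma,n,\ell)$ on which $|f_v'(\hat\theta)|\ge4\varepsilon$ with probability at least $3/8-1/8=1/4$. This proves the case $b=1$.

*Batches.* Consider mixtures of four laws: the point masses at $\tau$ and $-\tau$, and the uniform laws on $\{\pm\sigma/4\}$ and $\{\pm\Lambda\}$. Identify a mixture with its weight vector in the simplex of $\mathbb R^4$. The two quiet laws $x_\pm$ satisfy $\|x_+-x_-\|\le2\gamma$.

A polynomial that vanishes on a relatively open part of the simplex vanishes on all of it. So the span of the tensors $x^{\otimes b}$, for $x$ in the simplex, has a basis $\{y_i^{\otimes b}\}$ in which each $y_i$ gives weight at least $1/2$ to $\{\pm\Lambda\}$. This basis depends only on $b$. Write

$$
x_+^{\otimes b}-x_-^{\otimes b}=\sum_ic_iy_i^{\otimes b}.
$$

Then $\sum_ic_i=0$, and $\gamma':=\sum_i(c_i)_+\le C_b\gamma$.

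Under $v$, let a step be quiet with probability $1/(1+\gamma')$, and let it use $y_i$ with probability $(-vc_i)_+/(1+\gamma')$. The law of a batch is then the same for both values of $v$. Tilt the probabilities of $\pm\Lambda$ in each $y_i$ by $O(\tau/\Lambda)$ so that its mean is $v\mu$. For large $\Lambda$, Assumption 2 and the total variation bound hold as before. The rest of the proof applies with $\gamma'$ in place of $2\gamma$. ∎

**The moment comparison cannot be dropped.** This is an instance of the argument of [19]. Take $\mu=\sqrt{2L\Delta}$, and consider the sequence equal to $\mu$ in the first half of the run and $-\mu$ in the second. Under either $v$, one half can be noiseless. The other half can be made unbiased by a correction of arbitrarily small probability. The two cases are then almost indistinguishable, so the error is of order $\sqrt{L\Delta}$ even though half of the run is a single noiseless stretch.

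## C The Number of Quiet Steps

**Proof of Proposition 1.** We use the smooth chain function $F:\mathbb R^D\to\mathbb R$ of [9], with the following properties [8, Lemma 2].

- $F(0)-\inf F\le12D$, $\nabla F$ is 152-Lipschitz, and $\|\nabla F\|_\infty\le23$.
- $\partial_iF(z)=0$ for $i>\iota(z):=1+\max\{j:|z_j|>1/2\}$, where $\max\emptyset=0$.
- If $|z_D|\le1$, there is a $j$ with $|z_j|\le1$ and $|\partial_jF(z)|>1$.

*The objective.* Let $R=300$. For $y\in\mathbb R^k$ put $s(y)=\sqrt{1+\|y\|^2/R^2}$ and $\varphi(y)=y/s(y)$. Then $\|\varphi\|\le R$. The Jacobian $\varphi'=(I-\varphi\varphi^\top/R^2)/s$ has norm at most 1 and an absolute Lipschitz constant.

Draw $v_1,\dots,v_D$ independently from $\mathcal N(0,I/k)$. We will let $k\to\infty$, so all $\|v_i\|\in[0.99,1.01]$ with probability $1-o(1)$. Call such a draw *valid*. On $(\mathbb R^k)^D$ define

$$
f_0(x)=F(z)+\|x\|^2/10,\qquad z_i=\langle v_i,\varphi(x_i)\rangle .
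$$

Block $i$ of the gradient is

$$
\partial_iF(z)\,\varphi'(x_i)v_i+x_i/5. \tag{10}
$$

For a valid draw, $f_0$ has initial gap at most $12D$. It is $L_0$-smooth for an absolute constant $L_0$, because the terms involving $\varphi''$ are block diagonal.

Moreover, $|z_D|\le1$ implies $\|\nabla f_0\|\ge1/2$. To see this, take $j$ from the third property. If $\|x_j\|\ge150$, then (10) has norm at least $30-24$. Otherwise $s(x_j)\le1.12$, and the inner product of (10) with $v_j$ has absolute value at least $0.98/1.12-1.12/5>0.6$.

Set $f(\theta)=(L\zeta^2/L_0)f_0(\theta/\zeta)$, with $\zeta=8\varepsilon L_0/L$ and $D=\lfloor N/(768L_0)\rfloor\ge1$. Then Assumption 1 holds at $\theta_1=0$, and $\nabla f=8\varepsilon\nabla f_0$. It suffices to show that the output has $|z_D|\le1/2$ with probability at least $1/4$ for some valid draw.

*The oracle.* Let $\lambda=c_1\sigma/\varepsilon$. In each of the first $n$ steps, if $i=\iota(z)\le D$, replace the explicit factor $v_i$ in (10) by a fresh unbiased *copy*, defined as follows.

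- If $\lambda<1$, the copy is $v_i$ itself.
- If $\lambda\ge1$ and $p<2$, it is $v_i\lambda^q$ with probability $\lambda^{-q}$, and zero otherwise.
- If $\lambda\ge1$ and $p\ge2$, it is $v_i+\mathcal N(0,\lambda^2I/k)$.

For small $c_1$, the resulting noise in $\nabla f$ has $L^p$ norm at most $\sigma/2$. Add an unused coordinate carrying independent noise $\pm\sigma/2$. Then $\sigma_t\le\sigma\le2\mathbb E_t\|\xi_t\|$.

After step $n$, add isotropic Gaussian noise to the gradient, and put a random sign times its $L^p$ norm in the unused coordinate. Assumption 2 again holds. For valid draws the part of (10) that depends on the $v_i$ is bounded. With a large enough variance, these later responses can therefore be simulated without the $v_i$, up to arbitrarily small total variation. So we may assume that the optimizer makes $n$ queries, and we treat its output as query $n+1$.

*Progress.* Draw the lists of copies in advance. In the three cases above, let $n_i$ be respectively $0$, the number of leading zero copies, and $\lfloor\lambda^2/(25R^2)\rfloor$. Given $n_i$ and the first $n_i$ copies, $v_i$ is Gaussian with scalar covariance at most $I/k$. Its mean $\bar v_i$ is zero in the first two cases. In the third, $\|\bar v_i\|^2\to n_i/(n_i+\lambda^2)$ in probability. Hence $R\|\bar v_i\|\le1/4$ with probability $1-o(1)$.

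Call block $i$ *released* once copy $n_i+1$ has been used. Call a query *premature* if $|z_i|>1/2$ for some unreleased block $i$. Before the first premature query, blocks are released in order, because a copy of $v_{i+1}$ is used only when $|z_i|>1/2$.

Suppose that the first premature query involves block $i$. Then all earlier queries had $\iota(z)\le i$. Condition on the optimizer's randomness, the unused coordinate, all other vectors and their copies, $n_i$, and the first $n_i$ copies of $v_i$. The run up to that query can then be simulated from at most $n+1$ adaptive measurements $\langle v_i,y\rangle$ with $\|y\|\le R$.

Apply Gram–Schmidt to the measurement vectors of this simulation. The coordinates of $v_i-\bar v_i$ along the resulting directions are independent centered Gaussians of variance at most $1/k$. So every measurement has absolute value at most $R\|\bar v_i\|+R\chi/\sqrt k$, where $\chi^2$ is chi-squared with $n+1$ degrees of freedom. This exceeds $1/2$ with probability $o(1)$. A union bound over $i$ shows that a premature query has probability $o(1)$.

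If no query is premature, an output with $|z_D|>1/2$ requires $\sum_i(n_i+1)\le n$. Under the hypothesis on $n$, this is impossible in the first and third cases. In the second it has probability

$$
\Pr(\mathrm{Bin}(n,\lambda^{-q})\ge D)\le n\lambda^{-q}/D\le1/2.
$$

Thus $|z_D|\le1/2$ with probability at least $1/2-o(1)$. Averaging over valid draws completes the proof. ∎

## D Proof of the Minimax Rate

**Proof of Theorem 3.** *Lower bound.* Let $\varepsilon=c'\min(\sqrt{L\Delta},\varepsilon_*)$ with $c'$ small. One of the three terms of $\varepsilon_*$ is at least $\varepsilon/(3c')$. If it is the first or second, Proposition 1 applies. If it is the third, Theorem 2 applies, because $\log(T/(64n))\ge0.1\log T$.

*Upper bound.* Let $\varepsilon\ge C'\varepsilon_*$ and $z=1+\sigma/\varepsilon$. Given any constant $C''$, the hypothesis $\ell\ge C\log T$ and a large enough $C'$ ensure

$$
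\ell\ge C_*z^q\log T,\qquad n\ge C''Nz^r. \tag{11}
$$

If $C'\varepsilon_*>\sqrt{L\Delta}$, return $\theta_1$. Otherwise run BudVA with $\varepsilon=C'\varepsilon_*$. By (11), every quiet stretch is long, and the method halts with probability at least $1-T^{-2}$. Theorem 1(a) bounds the risk by $C\varepsilon+T^{-2}\varepsilon\sqrt{2N}\le C\varepsilon$.

*Restarts.* Write $N_k=4^k\log T$ and $z_k=1+\sigma/\varepsilon_k$. Let $K$ be the largest index with $\varepsilon_K\ge C'\varepsilon_*$, which exists by the hypothesis on $\varepsilon_*$. By (11), $N_K\le T$, so $K+1\le T$. Theorem 1 applies to each stage conditionally on its past, if we extend the oracle beyond time $T$ with zero noise. Outside an event $E$ of probability at most $1/T$, part (b) holds in all stages $k\le K$.

Work outside $E$. In stage $k\le K$, the sum of the $a_t$ is at most $2N_k$. The stage meets the quiet stretches in intervals. At most two of these, cut by the ends of the stage, are shorter than $C_*z_k^q\log T$, and the others are long. So the number of steps of the quiet stretches that fall in this stage is at most

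$$
2N_kz_k^r/c+2C_*z_k^q\log T\le CN_kz_k^r .
$$

The sum over $k\le K$ is at most $2CN_Kz_K^r$, which is less than $n$ by (11). Hence stage $K$ halts by time $T$, and the output comes from a stage $k\ge K$. By Theorem 1(a), these stages contribute at most $\sum_{k\ge K}C\varepsilon_k\le C\varepsilon_K$ to the risk.

Any other output occurs only on $E$. Every iterate of a stage $k\le K$ has gradient norm at most $\sqrt{2L\Delta}+2\varepsilon_kN_k\le4\varepsilon_KN_K$. These outputs therefore contribute at most $4\varepsilon_KN_K/T\le4\varepsilon_K$. Since $\varepsilon_K<2C'\varepsilon_*$, the risk is at most $C\varepsilon_*$. ∎
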